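# Invariant Representation: Characterizing and Computing the Accuracy–Invariance Frontier for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much information about a class label $Y$ can a representation $Z$ keep while revealing little about a protected attribute $A$? Zhao et al. (JMLR 2022) determined the attainable region for regression but gave only an inner bound for classification. We determine the classification region exactly, for all finite alphabets, in the noiseless model where the data determine $A$ and $Y$. Its boundary is the value of a finite convex program, which for two groups reduces to a one-dimensional clipping formula. We then settle how accurately the trade-off can be computed. For every $\lambda>1$, an explicit formula brackets $\min_Z\,[H(Y|Z)+\lambda I(A;Z)]$ within $(\lambda-1)\log\frac{\lambda}{\lambda-1}$ nats, and an explicit encoder attains the upper end. Any smaller constant is NP-hard to achieve. The same formula locates the entire frontier within one nat, whatever the numbers of groups and classes. Improving on one nat is NP-hard already under perfect invariance.

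**Index Terms:** Invariant Representation, Fair Representation, Information Plane, Hardness of Approximation

## 1 Introduction

Learning systems are often required to predict one attribute while staying uninformative about another. The second attribute may be a demographic group, a private trait, or the site at which the data were collected.

The usual method is to train an encoder with a prediction loss and a penalty for what an adversary can infer from its output [2]. When both use cross-entropy and are Bayes-optimal, the objective is, up to a constant,
$$H(Y|Z)+\lambda I(A;Z).$$
If $A$ and $Y$ are dependent, the two terms cannot both vanish. To judge a trained encoder, one needs to know the best trade-off that any encoder can achieve.

Zhao et al. [1] call the set of attainable pairs $(I(Y;Z),I(A;Z))$ the *information plane*. For binary attributes they found the two endpoints of its Pareto frontier, and convexity gave them an inner bound. They characterized the analogous region for regression exactly and left the classification region undetermined.

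The difficulty is that $H(Y|Z)$ is concave in the encoder while $I(A;Z)$ is convex. We remove it by working with representations from which $Y$ can be recovered once $A$ is known. For these, loss can be exchanged for leakage at rate one, and the sum of the two is convex.

We obtain the following results.

- **The exact region.** For all finite alphabets, the information plane is given by a finite convex program with an explicit dual (Theorems 1 and 2).
- **Two groups.** The optimum has a one-dimensional formula (Theorem 3). For binary $A$ and $Y$, the segment between the known endpoints is strictly suboptimal unless the attributes are independent or determine each other.
- **Many groups.** One sort and one concave majorant per class determine the penalized optimum within $\delta(\lambda)=(\lambda-1)\log\frac{\lambda}{\lambda-1}<1$. They also determine the whole frontier within one nat (Theorem 4).
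- **Matching hardness.** Unless P = NP, no polynomial-time algorithm improves $\delta(\lambda)$ for any $\lambda>1$, or one nat for the frontier (Theorem 5).

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4, 5 and 6 prove the exact, approximate and hardness results. Section 7 discusses their scope and Section 8 concludes.

## 2 Related Work

**Trade-offs in Invariant Representation.** The closest work is [1], which follows the lower bounds of Zhao and Gordon [3]. Kozdoba et al. [4] study a frontier in which invariance is measured by total variation. Shen et al. [5] collapse arbitrary representations onto finitely many patterns to turn worst-case fairness under total variation constraints into linear programs. Our Claim 1 is a reduction of this kind, although here the collapse changes both objectives and must be compensated. The envelope argument in Theorem 2 goes back to Witsenhausen and Wyner [6].

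**Functional Representation.** The patterns we use are those of the functional representation lemma [7]. Li and El Gamal [8] show that some $Z$ independent of $A$ has $H(Y|Z)\le I(A;Y)+\log(I(A;Y)+1)+O(1)$. They also give an integral lower bound, which Hill et al. [9] show is attainable within one nat. Thus the zero-leakage case of Theorem 4(b) is known. For positive leakage, Zamani et al. [10], [11] give upper and lower bounds by extending these lemmas. To our knowledge, no earlier bounds are within a universal constant at every leakage level. Our encoder modifies the random races of [8] and of Kleinberg and Tardos [12] by letting the clocks depend on $A$. Its weights are an instance of Fujishige's lexicographically optimal base [13].

**Hardness of Covering.** Cardinal et al. [14] prove a threshold of one nat for minimum-entropy set cover. That problem asks for one assignment of elements to sets. Ours asks for a random assignment with prescribed marginals, possibly correlated with the element. We use Feige's covering gadget [15] together with the random color permutations of Feige et al. [16].

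## 3 Preliminary

### 3.1 Problem Formulation

**Notation.** The attribute $A$ takes values in a set $\mathcal A$ of $m$ *groups*, and the label $Y$ in a set $\mathcal Y$ of $k$ *classes*. Their joint law $p$ has positive marginals. We write
$$\pi(a)=P(A=a),\qquad W(y|a)=P(Y=y\mid A=a),\qquad I_0=I(A;Y).$$
Logarithms are natural. For a function $g$ on $\mathcal A\times\mathcal Y$ and $B\subseteq\mathcal A$, put $g(B,y)=\sum_{a\in B}g(a,y)$.

**Problem Statement.** As in the classification analysis of [1], the data $X$ determine $A$ and $Y$. A *representation* $Z$ is the output of any randomized encoder applied to $X$. The encoder can compute $(A,Y)$ and then sample, so every conditional law of $Z$ given $(A,Y)$ is available. We call $H(Y|Z)$ the *loss* and $I(A;Z)$ the *leakage*.

**Definition 1.** The *information plane*, the *frontier* and the *penalized optimum* are
$$\mathcal R=\{(I(Y;Z),I(A;Z)):Z\text{ a representation}\},$$
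$$L(r)=\inf_{I(A;Z)\le r}H(Y|Z),\qquad V(\lambda)=\inf_Z\,[H(Y|Z)+\lambda I(A;Z)].$$

Choosing between two encoders by an independent coin, and including the coin in $Z$, shows that $\mathcal R$ and $L$ are convex. Every representation satisfies
$$I(A;Z)+H(Y|Z)\ \ge\ I(A;Z,Y)\ \ge\ I_0. \tag{1}$$
Taking $Z=Y$ therefore gives $L(r)=0$ for $r\ge I_0$ and $V(\lambda)=\lambda I_0$ for $0\le\lambda\le1$. The cases to be determined are $r<I_0$ and $\lambda>1$.

### 3.2 Exchanging Loss for Leakage

**Definition 2.** A representation $Z$ is *complete* if $Y$ is almost surely a function of $(A,Z)$.

For complete $Z$ we have $I(A;Y|Z)=H(Y|Z)$, so the first inequality in (1) is an equality.

**Lemma 1.** *Let $Z$ be complete and $I(A;Z)\le r\le I_0$. Then some representation has leakage $r$ and loss $I(A;Z,Y)-r$.*

*Proof.* Using an independent coin, output $(Z,Y)$ with probability $t$ and $(Z,*)$ otherwise. The leakage is $I(A;Z)+tH(Y|Z)$ and the loss is $(1-t)H(Y|Z)$. Their sum is $I(A;Z,Y)$ for every $t$. The leakage is at most $r$ at $t=0$ and at least $I_0$ at $t=1$, so it equals $r$ for some $t$. ∎

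## 4 Characterizing the Exact Frontier

### 4.1 Results on Arbitrary Alphabets

A *pattern* is a map $\varphi:\mathcal A\to\mathcal Y$. It lists, for each group, what the label is if the individual belongs to that group. The reduced problem $RP(r)$ ranges over random patterns $\Phi$ with $\Phi(A)=Y$. Its variables are $Q(\varphi|a)=P(\Phi=\varphi\mid A=a)$:
$$
\begin{aligned}
RP(r)=\min_{Q\ge0}\quad & I(A;\Phi,Y)\\
\text{s.t.}\quad & I(A;\Phi)\le r,\\
& \textstyle\sum_{\varphi:\,\varphi(a)=y}Q(\varphi|a)=W(y|a)\quad\text{for all }a,y.
\end{aligned}
$$

**Lemma 2.** *For $r\ge 0$, $RP(r)$ is a convex program in $mk^m$ variables, and its minimum is attained.*

*Proof.* The channels from $A$ to $\Phi$ and from $A$ to $(\Phi,\Phi(A))$ are linear in $Q$. For a fixed input law, mutual information is continuous and convex in the channel. The feasible set is compact, and it contains $Q(\varphi|a)=\prod_{a'}W(\varphi(a')|a')$, which has zero leakage. ∎

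**Claim 1.** *For $0\le r\le I_0$, we have $L(r)=RP(r)-r$, and the infimum defining $L(r)$ is attained.*

*Proof.* An optimal $\Phi$ is complete. Lemma 1 turns it into a representation with leakage $r$ and loss $RP(r)-r$.

Conversely, let $I(A;Z)\le r$. Given $(A,Y,Z)$, set $\Phi(A)=Y$. For each $a\ne A$, draw $\Phi(a)$ independently from $P(Y=\cdot\mid A=a,Z)$, using a fixed law when $P(A=a\mid Z)=0$. Given $(A,Z)$, the law of $\Phi$ is the product of these conditional laws over all groups. It does not depend on $A$, so
$$I(A;\Phi)\le I(A;Z,\Phi)=I(A;Z)\le r.$$
Hence $\Phi$ is feasible, and
$$RP(r)\le I(A;Z,\Phi,Y)\le I(A;Z,\Phi)+H(Y|Z,\Phi)\le r+H(Y|Z).\qquad∎$$

Let $L'$ denote the frontier with the roles of $A$ and $Y$ exchanged. Claim 1 applies to it as well.

**Theorem 1 (Information Plane).**
$$\mathcal R=\{(u,r):\ u,r\ge0,\quad u\le H(Y)-L(r),\quad r\le H(A)-L'(u)\}.$$

*Proof.* The inequalities are necessary by definition. Suppose $(u,r)$ satisfies them. Since $L$ and $L'$ are attained, $\mathcal R$ contains a point $(u_1,r_1)$ with $u_1\ge u$, $r_1\le r$, and a point $(u_2,r_2)$ with $u_2\le u$, $r_2\ge r$. It also contains $(0,0)$ and $(H(Y),H(A))$. These four points lie in the four closed quadrants around $(u,r)$, so no line strictly separates $(u,r)$ from them. Thus $(u,r)$ lies in their convex hull, which is contained in $\mathcal R$. ∎

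The following dual form supplies our lower bounds.

**Theorem 2 (Dual Form).** *Let $\lambda>1$ and $s=\lambda/(\lambda-1)$. Then*
$$V(\lambda)=\lambda\,\sup_g\ \mathbb E\log\frac{g(A,Y)}{\pi(A)},$$
*where $g\ge0$ ranges over the functions satisfying*
$$\sum_y g(\varphi^{-1}(y),y)^s\le1\quad\text{for every pattern }\varphi. \tag{2}$$

*Proof.* For a law $q$ on $\mathcal A\times\mathcal Y$, put $F(q)=H_q(Y)-\lambda H_q(A)$. If $q_Z$ is the posterior of $(A,Y)$ given $Z$, then
$$H(Y|Z)+\lambda I(A;Z)=\lambda H(A)+\mathbb E F(q_Z).$$
The posterior has mean $p$, and every finitely supported law of posteriors with mean $p$ arises from a representation. So $V(\lambda)-\lambda H(A)$ is the lower convex envelope of $F$ at $p$. As $F$ is continuous on the simplex, this equals the supremum of $\mathbb E_pf$ over functions $f$ with
$$\max_q\ [\mathbb E_qf+\lambda H_q(A)-H_q(Y)]\le0. \tag{3}$$

Write $f=\lambda\log g$. For a fixed $A$-marginal, the bracket in (3) is convex in the channel from $A$ to $Y$. We may therefore assume $Y=\varphi(A)$ under $q$. Then $H_q(A)=H_q(Y)+H_q(A|Y)$, and the bracket equals
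$$(\lambda-1)H_q(Y)+\lambda\sum_yq(y)\Big(\mathbb E_q[\log g(A,y)\mid Y=y]+H_q(A\mid Y=y)\Big).$$
We apply the identity $\max_\nu[H(\nu)+\sum_i\nu_i\log w_i]=\log\sum_iw_i$, first to each $q(\cdot|y)$ and then to the $Y$-marginal. The maximum is
$$(\lambda-1)\log\sum_yg(\varphi^{-1}(y),y)^s.$$
Thus (3) is equivalent to (2), which proves the formula for positive $g$. Allowing zeros does not change the supremum, because a feasible $g\ge 0$ is a limit of rescalings of $g+\varepsilon$ that satisfy (2). ∎

### 4.2 Results on Two Groups

Let $\mathcal A=\{0,1\}$, with any number of classes, and put $\eta_y=P(A=1\mid Y=y)$. We write $\mathrm{kl}$ for binary relative entropy and $h$ for binary entropy.

**Theorem 3 (Clipping Formula).** *Let $\lambda>1$ and $\gamma=1-1/\lambda$. For $x\in[0,1]$, let $\eta_y^x$ be the point of $[1-(1-x)^\gamma,\ x^\gamma]$ nearest to $\eta_y$. Then*
$$V(\lambda)=\lambda\Big(I_0-\inf_{x\in[0,1]}\mathbb E\,\mathrm{kl}(\eta_Y\,\|\,\eta_Y^x)\Big).$$

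*Proof.* In (2), the constant patterns give $g(0,y)+g(1,y)\le1$. The other patterns give $g(0,y)^s+g(1,y')^s\le1$ for $y\ne y'$, and for $y=y'$ this inequality follows from the first one. Since $s=1/\gamma$, the second family says that for some $x\in[0,1]$,
$$g(1,\cdot)\le x^\gamma,\qquad g(0,\cdot)\le(1-x)^\gamma.$$
Because $x^\gamma+(1-x)^\gamma\ge1$, we can increase $g$ until $g(0,y)+g(1,y)=1$ for every $y$. Then $g(1,y)$ ranges over the stated interval, and
$$\mathbb E\log\frac{g(A,Y)}{\pi(A)}=I_0-\mathbb E\,\mathrm{kl}(\eta_Y\,\|\,g(1,Y)).$$
The best choice is $g(1,y)=\eta_y^x$. ∎

**Corollary 1.** *Suppose $\eta_y\notin\{0,\pi(1),1\}$ for some class $y$. Then $L$ has slope $-\infty$ at $0$. In particular, on $(0,I_0)$ it lies strictly below the segment joining its endpoints.*

*Proof.* At $r=0$, a feasible $\Phi$ is a coupling of $W(\cdot|0)$ and $W(\cdot|1)$ that is independent of $A$. Its loss is $H(A)\,P(\Phi(0)\ne\Phi(1))$. By Claim 1, a maximal coupling is optimal.

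By symmetry, assume $W(y|1)>W(y|0)>0$. The maximal coupling gives positive probability to $(y,y)$ and to some $(y',y)$ with $y'\neq y$. Move joint mass $\varepsilon$ of group $1$ from the pattern $(y',y)$ to $(y,y)$. This preserves $p$ and lowers the loss by $\varepsilon\log(1/\pi(1))+O(\varepsilon^2)$. Each posterior of $A$ stays within $O(\varepsilon)$ of $\pi$, so the leakage is $O(\varepsilon^2)$. This proves the first assertion, and convexity gives the second. ∎

For binary $Y$, the hypothesis fails only if $A$ and $Y$ are independent or determine each other.

**Example.** Let $A$ be a fair bit, and let $Y$ be $A$ flipped with probability $\beta\in(0,1/2)$. For $t\in[2\beta,1]$, let $Z$ be an erasure with probability $(1-t)/(1-\beta)$ when $A=Y$, and let $Z=Y$ otherwise. Then
$$H(Y|Z)=(1-t)\log2,\qquad I(A;Z)=t\,(\log2-h(\beta/t)).$$
For $t>2\beta$, choose $\gamma$ with $2^{-\gamma}=1-\beta/t$. The penalized value of $Z$ is then $\lambda(I_0-\mathrm{kl}(1-\beta\,\|\,2^{-\gamma}))$, which matches the lower bound given by $x=1/2$ in Theorem 3. So this curve is the frontier.

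## 5 Approximating the Frontier

The reduced problem grows exponentially with the number of groups. We now replace it by a formula that treats each class separately.

### 5.1 An Explicit Formula

Fix $\gamma\in(0,1]$ and a class $y$. List the groups with $p(a,y)>0$ as $a_1,\dots,a_n$, in nonincreasing order of $W(y|a)$. For $0\le i\le n$, put
$$B_i=\{a_1,\dots,a_i\},\qquad x_i=\pi(B_i)^\gamma,\qquad F_i=P(A\in B_i\mid Y=y).$$
Let $c_i$ be the slope on $[x_{i-1},x_i]$ of the least concave majorant of the points $(x_i,F_i)$:
$$c_i=\min_{u<i}\ \max_{v\ge i}\ \frac{F_v-F_u}{x_v-x_u}. \tag{4}$$
Then $c_1\ge\dots\ge c_n>0$, and we set $c_{n+1}=0$. These quantities all depend on $y$. Define
$$g_\gamma(a_i,y)=\frac{P(A=a_i\mid Y=y)}{c_i},\qquad \Psi(\gamma)=\mathbb E\log\frac{g_\gamma(A,Y)}{\pi(A)},$$
with $g_\gamma=0$ off the support of $p$. Finally, set $\Psi(0)=I_0$.

**Theorem 4 (Approximate Frontier).** *For every finite joint law $p$:*

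*(a) For $\lambda>1$ and $\gamma=1-1/\lambda$,*
$$\lambda\Psi(\gamma)\ \le\ V(\lambda)\ \le\ \lambda\Psi(\gamma)+\delta(\lambda),\qquad\delta(\lambda)=(\lambda-1)\log\frac\lambda{\lambda-1}.$$
*Algorithm 1 below, with $\tau=\gamma$, satisfies the upper bound.*

*(b) For $0\le r\le I_0$,*
$$\underline L(r)\le L(r)\le\underline L(r)+1,\qquad\text{where}\quad \underline L(r)=\sup_{0\le\gamma<1}\frac{\Psi(\gamma)-r}{1-\gamma}.$$

The denominators in (4) are at least $\gamma\min_a\pi(a)$, and the numerators are at least the smallest positive entry of $p$. So for rational $p$ and fixed rational $\gamma$, we can evaluate $\Psi(\gamma)$ within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

### 5.2 Certifying the Lower Bound

**Lemma 3.** *For every $B\subseteq\mathcal A$ and every $y$, we have $g_\gamma(B,y)\le\pi(B)^\gamma$. Equality holds for $B=B_j$ whenever $c_j>c_{j+1}$.*

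*Proof.* Put $G_i=g_\gamma(B_i,y)$. Call $j$ a *corner* if $j=0$ or $c_j>c_{j+1}$. The majorant passes through $(x_j,F_j)$ at every corner. Let $u<v$ be consecutive corners, with slope $c$ between them. For $u<i\le v$,
$$G_i-G_u=(F_i-F_u)/c\le x_i-x_u,$$
with equality at $i=v$. By induction, $G_i\le x_i$ for all $i$, with equality at corners.

Next, the ratios $w_i=g_\gamma(a_i,y)/\pi(a_i)$ are nonincreasing. Between corners this follows from the sorting. At a corner $0<j<n$, concavity of $t^\gamma$ gives
$$w_j\ge\frac{x_j-x_{j-1}}{\pi(a_j)}\ge\frac{x_{j+1}-x_j}{\pi(a_{j+1})}\ge w_{j+1}.$$

We may assume $B\subseteq B_n$. Let $G$ be the piecewise linear function through the points $(\pi(B_i),G_i)$. Since the $w_i$ are nonincreasing, a given $\pi$-mass collects the most weight when it is placed on the first groups. Hence $g_\gamma(B,y)\le G(\pi(B))$. The concave function $t^\gamma$ dominates $G$ at its nodes, and therefore everywhere. ∎

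### 5.3 Constructing the Encoder

A *block* is a pair $b=(y_b,S_b)$ consisting of a class and a set of groups. The encoder first draws a block $J$ with $y_J=Y$ and $A\in S_J$. It then hides $J$ among exponential clocks, one for each block of positive probability, with rates
$$\mu_b=P(J=b)/\pi(S_b).$$
There are at most $mk$ such blocks.

> **Algorithm 1: Clock Encoder**
>
> **Input:** parameters $\gamma\in(0,1]$ and $\tau>0$; a sample $(A,Y)=(a_i,y)$.
>
> 1. Draw $j\in\{i,\dots,n\}$ with probability $(c_j-c_{j+1})/c_i$, and set $J=(y,B_j)$.
> 2. Independently draw an exponential $T$ with mean $\tau$, and exponentials $E_b$ with rates $\mu_b$.
> 3. Set $Z_J=T$. For $b\ne J$, set $Z_b=T+E_b$ if $A\in S_b$, and $Z_b=E_b$ otherwise.
>
> **Output:** $Z=(Z_b)_b$.

Among the blocks containing $A$, the block $J$ has the smallest clock. Thus $Z$ is complete.

For $a\in B_j$, step 1 gives
$$P(A=a,\ J=(y,B_j))=P(Y=y)\,(c_j-c_{j+1})\,g_\gamma(a,y).$$
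By the equality case of Lemma 3, $P(A=a\mid J)=g_\gamma(a,Y)/\pi(S_J)^\gamma$ for $a\in S_J$. Consequently
$$I(A;J)=\Psi(\gamma)+\gamma\ell_\gamma,\qquad\text{where}\quad\ell_\gamma=\mathbb E\log\frac1{\pi(S_J)}. \tag{5}$$

**Lemma 4.** *The output of Algorithm 1 satisfies*
$$I(A;Z)\le I(A;J)-\ell_\gamma+\tau-1-\log\tau,\qquad I(A;Z,Y)\le I(A;J)+\tau.$$

*Proof.* Put $\kappa_a=\sum_{b:\,a\in S_b}\mu_b$. Then $\mathbb E\kappa_A=\sum_b\mu_b\pi(S_b)=1$. Given $A=a$ and $J=b$, the vector $Z$ has density
$$\tau^{-1}e^{-z_b/\tau}\ e^{(\kappa_a-\mu_b)z_b}\prod_{b'\ne b}\mu_{b'}e^{-\mu_{b'}z_{b'}} \tag{6}$$
on the region where $z_b$ is smallest among the blocks containing $a$. For fixed $a$, these regions are disjoint up to null sets.

We use the fact that $I(A;Z)\le\mathbb E\log\frac{dP_{Z|A}}{dR}$ for any probability law $R$. Let $R$ be the product of exponentials with rates $\mu_b$. By (6), on the region of $b$,
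$$\frac{dP_{Z|A=a}}{dR}=\frac{P(J=b\mid A=a)}{\tau\mu_b}\,e^{(\kappa_a-1/\tau)z_b}.$$
Since $Z_J=T$ is independent of $(A,J)$, the expected logarithm of this ratio is $I(A;J)-\ell_\gamma-\log\tau+\tau-1$. This is the first bound.

For the second, condition on $J=b$. Use the same reference law, except that coordinate $b$ now has mean $\tau$. By (6), the density ratio is $e^{(\kappa_a-\mu_b)z_b}$, so
$$I(A;Z|J)\le\mathbb E[(\kappa_A-\mu_J)T]\le\tau.$$
As $Y$ is a function of $J$, we get $I(A;Z,Y)\le I(A;Z,J)\le I(A;J)+\tau$. ∎

*Proof of Theorem 4.* (a) Let $s=1/\gamma$. For every pattern $\varphi$, Lemma 3 gives
$$\sum_yg_\gamma(\varphi^{-1}(y),y)^s\le\sum_y\pi(\varphi^{-1}(y))=1.$$
So $V(\lambda)\ge\lambda\Psi(\gamma)$ by Theorem 2.

For the upper bound, take $\tau=\gamma$. Completeness, Lemma 4 and (5) give
$$
\begin{aligned}
H(Y|Z)+\lambda I(A;Z)&=I(A;Z,Y)+(\lambda-1)I(A;Z)\\
&\le\lambda I(A;J)-(\lambda-1)\ell_\gamma+\gamma+(\lambda-1)(\gamma-1-\log\gamma)\\
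&=\lambda\Psi(\gamma)+\delta(\lambda).
\end{aligned}
$$
The last line uses $\lambda\gamma=\lambda-1$ and $(\lambda-1)(1-\gamma)=\gamma$.

(b) The lower bound follows from $L(r)\ge V(\lambda)-\lambda r$, part (a), and $V(1)=I_0$.

For the upper bound, take $\tau=1$ and put $r_\gamma=\Psi(\gamma)-(1-\gamma)\ell_\gamma$. Lemma 4 gives $0\le I(A;Z)\le r_\gamma$. Whenever $r_\gamma\le r$, Lemmas 1 and 4 therefore give
$$L(r)\le\Psi(\gamma)+\gamma\ell_\gamma-r+1. \tag{7}$$
By (4), $r_\gamma$ and $\ell_\gamma$ are continuous on $(0,1]$. At $\gamma=1$ the points $(x_i,F_i)$ are already concave, so $g_1(a,y)=\pi(a)$ on the support of $p$. Hence $\Psi(1)=r_1=0$. There are three cases.

- *$r>0$ and $r_\gamma=r$ for some $\gamma\in(0,1)$.* Then (7) reads $L(r)\le\ell_\gamma+1$, and $\ell_\gamma=(\Psi(\gamma)-r)/(1-\gamma)\le\underline L(r)$.
- *$r>0$ and there is no such $\gamma$.* By continuity, $r_\gamma<r$ throughout $(0,1]$. Since $g_\gamma(\mathcal A,y)\le1$, Gibbs' inequality gives $\Psi(\gamma)\le I_0$. Also $\ell_\gamma\le\log(1/\min_a\pi(a))$. Letting $\gamma\to0$ in (7) gives $L(r)\le I_0-r+1\le\underline L(r)+1$.
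- *$r=0$.* Then (7) with $\gamma=1$ gives $L(0)\le\ell_1+1$. Moreover, $\underline L(0)\ge\ell_\gamma+r_\gamma/(1-\gamma)\ge\ell_\gamma$ for $\gamma\in(0,1)$, so $\underline L(0)\ge\ell_1$. ∎

The last case shows that $L(0)\in[\ell_1,\ell_1+1]$. This interval can also be computed to any precision in polynomial time.

## 6 Ruling Out Better Approximations

The input is now the table of rational numbers $p(a,y)$. To *bracket a quantity within $w$* is to output an interval of length at most $w$ that contains it.

**Theorem 5 (Sharp Hardness).** *For every fixed $\lambda>1$ and $w<\delta(\lambda)$, bracketing $V(\lambda)$ within $w$ is NP-hard. For every fixed $w<1$, bracketing $L(0)$ within $w$ is NP-hard.*

### 6.1 The Reduction

A *projection game* is a bipartite graph with label sets for its two sides. Each edge $uv$ carries a map $\rho_{uv}$ from left labels to right labels, and a labeling satisfies the edge if $\rho_{uv}$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges that one labeling satisfies. We use two published results.

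- **Gap coloring [16].** For some $\zeta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\zeta$ fraction of the edges monochromatic. We call these YES and NO graphs.
- **Parallel repetition [17].** If a game has value at most $1-\zeta'$ with $\zeta'>0$, its $n$-fold product has value at most $\theta^n$. Here $\theta<1$ depends only on $\zeta'$ and the sizes of the label sets.

Given a 5-regular graph, form the following game. Left vertices are the graph's edges, labeled by the six proper colorings of their endpoints. Right vertices are the graph's vertices, labeled by three colors. Each graph edge is joined to its two endpoints, and $\rho$ reads off the endpoint's color. For a NO graph the value is at most $1-\zeta/2$.

Fix $\varepsilon\in(0,1)$, and choose $\xi>0$ with $(1+\log(1/\varepsilon))\sqrt\xi\le\varepsilon$. Take the $n$-fold product, where the constant $n$ makes the value at most $\xi$ for NO graphs. Call its sides $\mathcal U$ and $\mathcal V$, and write $N(\cdot)$ for neighborhoods. Left degrees are $2^n$ and right degrees are $5^n$. There are $d=6^n$ left labels and $3^n$ right labels, and every $\rho_{uv}$ is $2^n$-to-one. Put $K=|\mathcal U|$.

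A *group* is a pair $(v,f)$, where $v\in\mathcal V$ and $f$ is a function from the right labels to $N(v)$. Let $\pi$ be uniform on groups. A *class* is a pair $y=(u,\sigma)$ of a left vertex and a left label. Associate with it the set
$$C_{u,\sigma}=\{(v,f):\ v\in N(u),\ f(\rho_{uv}(\sigma))=u\}.$$
Each set has mass $\pi(C_y)=2^n/(5^n|\mathcal V|)=1/K$. Each group $(v,f)$ lies in exactly $d$ sets, since each right label $\omega$ contributes the $2^n$ classes $(f(\omega),\sigma)$ with $\rho_{f(\omega)v}(\sigma)=\omega$.

Given $A$, let $Y$ be uniform over the $d$ classes with $A\in C_Y$. Then $Y$ is uniform on $Kd$ classes, and $I_0=\log K$. The table $p$ has polynomial size because $n$ is constant.

### 6.2 Completeness and Soundness

**Lemma 5.** *For a YES graph, $L(0)=V(\lambda)=\log K$ for all $\lambda>1$.*

*Proof.* Take a proper coloring, and permute its colors uniformly and independently in each of the $n$ coordinates. This gives a random labeling $Z$ that satisfies every edge of the game. Each left label $\sigma_u$ is uniform on its $d$ values.

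The sets $C_{u,\sigma_u}$, $u\in\mathcal U$, partition the groups: $(v,f)$ lies only in the one with $u=f(\omega_v)$, where $\omega_v$ is the label of $v$. Draw $A$ independently of $Z$, and let $Y$ index the part containing $A$. Every set containing $A$ is selected with probability $1/d$, so $(A,Y)$ has law $p$. The leakage is zero and the loss is $\log K$. By (1), this is optimal for both problems. ∎

**Lemma 6.** *For a NO graph and any $t\ge0$, a union of $tK$ of the sets $C_y$ has mass at most $1-e^{-t}+\varepsilon$.*

*Proof.* We may assume $t\le\log(1/\varepsilon)$. Let $\Sigma_u$ be the set of labels $\sigma$ for which $C_{u,\sigma}$ is chosen. These lists have average size $t$. Let $q_{v,\omega}$ be the fraction of $u\in N(v)$ with $\omega\in\rho_{uv}(\Sigma_u)$, and put
$$\Lambda_v=\sum_\omega q_{v,\omega},\qquad q_v^*=\max_\omega q_{v,\omega}.$$
By biregularity, $\mathbb E_v\Lambda_v\le t$.

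Label each $v$ by a maximizing $\omega$, and each $u$ by a uniform element of $\Sigma_u$ (arbitrarily if the list is empty). On a fraction $\mathbb E_vq_v^*$ of the edges, some member of $\Sigma_u$ projects to the label of $v$. By Markov's inequality, at most a fraction $t\sqrt\xi$ of the edges have $|\Sigma_u|>1/\sqrt\xi$. The expected fraction of satisfied edges is thus at least $\sqrt\xi\,(\mathbb E_vq_v^*-t\sqrt\xi)$. It is also at most $\xi$, so
$$\mathbb E_vq_v^*\le(t+1)\sqrt\xi\le\varepsilon.$$

For fixed $v$, the values $f(\omega)$ are independent and uniform on $N(v)$. Using $(1-q)e^q\ge1-q^2$, the probability that $(v,f)$ is uncovered is
$$\prod_\omega(1-q_{v,\omega})\ \ge\ e^{-\Lambda_v}(1-q_v^*\Lambda_v)\ \ge\ e^{-\Lambda_v}-q_v^*.$$
By Jensen's inequality, the average over $v$ is at least $e^{-t}-\varepsilon$. ∎

**Lemma 7.** *For a NO graph, $\lambda>1$ and $s=\lambda/(\lambda-1)$,*
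$$V(\lambda)\ge\log K+\delta(\lambda)-(\lambda-1)\log(1+s^2\varepsilon).$$

*Proof.* Fix a pattern $\varphi$ and put $\nu_y=K\,\pi(\varphi^{-1}(y)\cap C_y)\in[0,1]$. For $x\in(0,1)$, suppose $tK$ classes have $\nu_y>x$. The sets $\varphi^{-1}(y)$ are disjoint, so Lemma 6 gives
$$\frac1K\sum_y(\nu_y-x)_+\ \le\ 1-e^{-t}+\varepsilon-xt\ \le\ 1-x+x\log x+\varepsilon.$$
Multiply by $s(s-1)x^{s-2}$ and integrate over $(0,1)$. The left side becomes $K^{-1}\sum_y\nu_y^s$, and the right side becomes $1/s+s\varepsilon$. Hence
$$\sum_y\pi(\varphi^{-1}(y)\cap C_y)^s\ \le\ M,\qquad M:=K^{1-s}(1/s+s\varepsilon).$$
So $g(a,y)=M^{-1/s}\pi(a)\mathbf 1\{a\in C_y\}$ satisfies (2). Theorem 2 gives $V(\lambda)\ge-(\lambda-1)\log M$. This is the stated bound, because $(\lambda-1)(s-1)=1$ and $(\lambda-1)\log s=\delta(\lambda)$. ∎

*Proof of Theorem 5.* Given $w<\delta(\lambda)$, choose $\varepsilon$ so that $\delta(\lambda)-(\lambda-1)\log(1+s^2\varepsilon)>w$. By Lemmas 5 and 7, the YES and NO values of $V(\lambda)$ are separated by a constant larger than $w$. A bracket within $w$ therefore decides gap coloring.

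For $L(0)$, note that $L(0)\ge V(\lambda)$ for every $\lambda$, and that $\delta(\lambda)\to1$ as $\lambda\to\infty$. Given $w<1$, choose $\lambda$ with $\delta(\lambda)>w$ and use the same instances. ∎

## 7 Discussions on Invariant Representation

### 7.1 What Can Be Computed

Table 1 collects the results.

**Table 1.** The trade-off for arbitrary finite alphabets.

| Quantity | Exact value | Width of explicit bracket | Smaller width |
|---|---|---|---|
| $V(\lambda)$, $0\le\lambda\le1$ | $\lambda I_0$ | $0$ | n/a |
| $V(\lambda)$, $\lambda>1$ | Theorem 2 | $(\lambda-1)\log\frac{\lambda}{\lambda-1}$ | NP-hard for each $\lambda$ |
| $L(r)$, $0\le r\le I_0$ | $RP(r)-r$ | $1$ | NP-hard at $r=0$ |

The hard instances have many groups. When the number of groups is fixed, the exact convex program has polynomial size.

### 7.2 Channel Simulation

By Claim 1, $L(0)$ is the least $H(Y|Z)$ over complete $Z$ independent of $A$. This is the least conditional entropy needed to simulate the channel $W$ once with shared randomness, and $L(0)-I_0$ is the *excess functional information* of [8]. Lemmas 5 and 7 show that, for any fixed $\varepsilon\in(0,1)$, it is NP-hard to tell whether this quantity is zero or at least $1-\varepsilon$ nats. So unless P = NP, no efficiently computable information measure can improve on the one-nat guarantee of [9].

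### 7.3 Noisy Data

Our lower bounds on the loss hold for every random variable $Z$ jointly distributed with $(A,Y)$. They therefore remain valid when $X$ does not determine $A$ and $Y$, and evaluating them requires only the table $p$. The upper bounds use the noiseless assumption, since the encoder must compute both attributes.

## 8 Conclusion

We have determined the information plane for noiseless classification, together with the exact additive threshold for computing the penalized optimum at every penalty weight. Two questions remain. The first is the exact threshold for $L(r)$ at a fixed positive leakage, which Theorem 4 suggests is at most one nat. The second is the frontier for noisy data, which contains the information bottleneck as the case $X=A$.
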